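# COMPRESSIVE SENSING BY DETERMINISTIC CONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random convolution is a universal sensing strategy provided that the pulse is drawn after the sparsity basis has been fixed. This paper shows that the pulse need not be random. We construct an explicit real pulse of length $n^{1+o(1)}$ whose linear convolution spreads out every signal in $\mathbb R^n$. Suppose that it is followed by a random demodulator with $m\gtrsim S\log(en/S)$ outputs. Then for each orthonormal basis, with probability at least $1-e^{-cm}$ over the demodulator's signs, $\ell_1$ minimization stably recovers all $S$-sparse signals. We also show that the shortest spreading pulse has length of order $n\log n$. The upper bound is probabilistic, and the lower bound applies to every pulse. The argument for the lower bound also shows that no $m\times n$ Toeplitz matrix with $m\le n/2$ permits stable $\ell_2/\ell_1$ recovery at a sparsity level proportional to $m$.

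## 1. Introduction

In compressive sensing we observe $b=\Phi x_0$, where $\Phi$ is an $m\times n$ matrix and $x_0=\Psi\alpha_0$ has at most $S$ nonzero coefficients in an orthonormal basis $\Psi$. If $\Phi$ is Gaussian, then with high probability $\ell_1$ minimization recovers all such signals once [3]

$$m\gtrsim S\log(en/S).$$

Romberg [20] proposed a measurement system that can be built: convolve the signal with a pulse whose spectrum has unit magnitude and random phase, then subsample. He proved that this system is *universal*. For any fixed $\Psi$, most pulses work, at the cost of extra logarithmic factors.

The order of the quantifiers matters. A device typically has one pulse, etched into a mask or stored in a transmitter, and every pulse in Romberg's ensemble fails for some basis. The shifts of the time-reversed pulse form an orthobasis, and the convolution turns each of them into a single spike. Subsampling then misses these spikes or confuses them with one another.

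Some randomness has to remain, because a null vector of a fixed $\Phi$ belongs to some orthobasis. We ask whether all of it can be left to the sampler. The answer is yes, if the pulse is somewhat longer than the signal. The resulting system keeps the three properties sought in [20].

**Universality.** One explicit pulse, depending only on $n$, serves every basis and every sparsity level.

**Numerical structure.** The system and its adjoint can be applied in $n^{1+o(1)}$ operations.

**Physically realizable.** The system is a linear convolution with a real pulse, followed by one of the two samplers of [20].

The rest of this section states the results. Section 2 gives two applications, and Section 3 contains the proofs. Throughout, $C$ and $c$ are positive absolute constants, $n$ is sufficiently large, and $e(s)=e^{2\pi is}$.

### 1.1. Spreading pulses

For a pulse $h\in\mathbb R^{N-n+1}$ and a signal $x\in\mathbb R^n$, write $Hx=h*x\in\mathbb R^N$ for the linear convolution. We call $N$ the *duration*. The pulse is *spreading* if

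$$\|Hx\|_2\le\|x\|_2\quad\text{and}\quad\|Hx\|_1\ge\frac{\sqrt N}{20}\|x\|_2\qquad\text{for all }x\in\mathbb R^n.\tag{1.1}$$

This says that no signal, even one designed with knowledge of $h$, can be focused onto a vanishing fraction of the output samples. Equivalently, the Toeplitz matrix $H$ is well conditioned and embeds $\ell_2^n$ into $\ell_1^N$ with constant distortion.

### 1.2. Subsampling

The measurement matrix is $\Phi=PH$, where $P$ is one of two random $m\times N$ matrices and $m\le N$.

*Random demodulation* [20, 24]. Divide $\{0,\dots,N-1\}$ into consecutive blocks $B_1,\dots,B_m$ of length $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$. Set $(Py)_k=\sum_{t\in B_k}\epsilon_ty_t$, where the $\epsilon_t$ are independent random signs.

*Sampling at random locations.* Set $(Py)_k=\sqrt{N/m}\,y_{t_k}$, where the $t_k$ are independent and uniform.

In both cases $\mathbb E\|Py\|_2^2=\|y\|_2^2$.

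### 1.3. Main results

THEOREM 1.1. *A deterministic algorithm computes, in $n^{1+o(1)}$ arithmetic operations, a spreading pulse of duration*

$$N\le n\exp\big(C\sqrt{\log n}\,\log\log n\big).$$

For a set $T$ of unit vectors, let $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ with $g$ standard Gaussian. A Gaussian matrix is bounded below on $T$ when $m\gtrsim w(T)^2$ [7]. This fact underlies the recovery of sparse vectors, low-rank matrices and other structured signals [4]. A spreading pulse followed by the demodulator has the same property.

THEOREM 1.2. *Let $h$ be a spreading pulse and let $T\subset\mathbb R^n$ be a set of unit vectors, which may depend on $h$ but not on $P$. Suppose that either*

*(a) $P$ is the random demodulator and $m\ge Cw(T)^2$, or*

*(b) $P$ samples at random locations, $T$ lies in a union of $M$ subspaces of dimension $S$, and $m\ge C(S+\log M)$.*

*Then with probability at least $1-e^{-cm}$,*

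$$\inf_{x\in T}\|\Phi x\|_2\ge 1/160.\tag{1.2}$$

Unstructured embeddings of $\ell_2^n$ into $\ell_1^{2n}$ with constant distortion exist, so one might expect a spreading pulse of duration $O(n)$. Our second main result rules this out.

THEOREM 1.3. *Let $h\ne0$ be any pulse of duration $N\le n\log n$, and put $\eta=C\big(N/(n\log n)\big)^c$.*

*(a) Some $x\neq0$ satisfies $\|Hx\|_1\le\eta\sqrt N\,\|Hx\|_2$.*

*(b) If $n^{1/4}\le m\le n^{3/4}$, there is a subspace $V\subset\mathbb R^n$ of dimension at most $\eta m$ with the following property. For either sampler, with probability at least $0.9$, some nonzero $x\in V$ satisfies $\|\Phi x\|_2\le\eta\|Hx\|_2$.*

Thus if $N=o(n\log n)$ and $\|H\|\le1$, the conclusion of Theorem 1.2 fails already for subspaces, whatever constants are used. The threshold in Theorem 1.3 is the right one.

THEOREM 1.4. *Spreading pulses of duration $N\le Cn\log n$ exist.*

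The proof of Theorem 1.4 is probabilistic, and we do not know an explicit pulse this short. All of the results are asymptotic, and the constants are not practical.

### 1.4. Stability

Let $\alpha_S$ denote the best $S$-term approximation to $\alpha$.

COROLLARY 1.5. *Let $h$ be the pulse of Theorem 1.1, $\Psi$ any orthobasis, and $P$ the random demodulator with $m\ge CS\log(en/S)$. With probability at least $1-e^{-cm}$, the following holds for all $\alpha_0$, $b$ and $E$ with $\|\Phi\Psi\alpha_0-b\|_2\le E$. Every minimizer $\alpha^\star$ of $\|\alpha\|_1$ subject to $\|\Phi\Psi\alpha-b\|_2\le E$ satisfies*

$$\|\alpha^\star-\alpha_0\|_2\le320E+2S^{-1/2}\|\alpha_0-(\alpha_0)_S\|_1.$$

*Proof.* The set $T$ of unit vectors with $\|\Psi^*x\|_1\le3\sqrt S$ has $w(T)^2\le CS\log(en/S)$ [19], so (1.2) applies. Put $v=\alpha^\star-\alpha_0$. From $\|\alpha^\star\|_1\le\|\alpha_0\|_1$ we get

$$\|v\|_1\le2\sqrt S\|v\|_2+2\|\alpha_0-(\alpha_0)_S\|_1.$$

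If $\|v\|_1>3\sqrt S\|v\|_2$, this bounds $\|v\|_2$ by the second term of the claim. Otherwise (1.2) gives $\|v\|_2\le160\|\Phi\Psi v\|_2\le320E$. □

Only the lower bound (1.2) is used. We do not claim a restricted isometry property.

### 1.5. Relationship to previous research

Romberg [20] uses a random pulse of length $n$ and obtains uniform stable recovery from $S\log^6n$ samples. Later bounds for subsampled orthogonal matrices [2, 11] reduce the power of the logarithm for sampling at random locations. For sparsity in the standard basis, random pulses are analyzed in [15, 17], and [17] reaches the Gaussian rate when $S\lesssim\sqrt{n/\log n}$. Signed sums of rows are used in [18] to reduce the number of measurements. The deterministic pulses of Li, Gan and Ling [16], followed by random sampling, work for particular bases such as time and frequency.

The complete family of chirps gives an explicit spreading pulse of duration $O(n^2)$; see (3.2) below. We know of no earlier explicit pulse of subquadratic duration. Without the requirement that the map be a convolution, Indyk [12] embedded $\ell_2^n$ into $\ell_1^N$ explicitly with the smaller dimension $N=n2^{(\log\log n)^{O(1)}}$. His idea, developed further in [6], is to alternate mutually unbiased bases with randomness extractors. We follow that plan.

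The difficulty is that these constructions rearrange coordinates, which a time-invariant filter cannot do. We instead convolve with chirps supported on the kernels of a *linear* condenser, taken from [9, 10]. This gives filters on $\mathbb F_q^d$, which we then transfer to ordinary time.

The proof of Theorem 1.3 builds on an example of Bourgain for subsets of the Walsh system, presented in [8], and on Szemerédi's cube lemma [22]. The new step extends that obstruction from spans of characters to all nearly shift-invariant subspaces.

Theorem 1.2 is an application of the small-ball method [14]. The closest result to Theorem 1.4 is that of Cherapanamjeri and Nelson [5], who use $O(\log^5n)$ Hadamard transforms with Gaussian masks. Like them, we expose frequencies in order of magnitude.

## 2. Applications

### 2.1. Active imaging with a jammer

A radar receives its pulse convolved with a range profile $x_0\in\mathbb R^n$. Suppose that a jammer who knows both $h$ and $x_0$ alters up to $N/6400$ of the $N$ samples arbitrarily, so that we observe $b=Hx_0+z$. If $h$ is spreading, then $x_0$ is the unique minimizer of $\|Hx-b\|_1$. Indeed, if $I$ is the support of $z$ and $v\ne0$, then (1.1) gives

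$$\|Hv-z\|_1-\|z\|_1\ge\|Hv\|_1-2\sqrt{|I|}\,\|Hv\|_2\ge\sqrt N\|v\|_2/40>0.$$

With the pulse of Theorem 1.1, this guarantee involves no randomness and no sparsity assumption.

### 2.2. Toeplitz sensing matrices

The simplest convolutional sensor keeps $m$ consecutive output samples, so its matrix is Toeplitz. A Gaussian matrix with $m=n/2$ allows stable recovery up to $S=cm$. No choice of pulse lets a Toeplitz matrix do the same.

COROLLARY 2.1. *Let $\Phi$ be any real $m\times n$ Toeplitz matrix with $2\le m\le n/2$. Suppose that some decoder $\Delta$ satisfies $\|\Delta(\Phi x)-x\|_2\le C_0S^{-1/2}\|x-x_S\|_1$ for all $x$. Then*

$$S\le CC_0^2\,m/(\log m)^c.$$

The proof is in Section 3.4.

## 3. Theory

### 3.1. Filter banks

A *filter* on a finite abelian group $G$ will mean a unitary convolution operator on $\mathbb C^G$, that is, one whose frequency response has unit magnitude. A *bank* is a list $U_1,\dots,U_L$ of filters. Its *spread* is

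$$\kappa=\min_{\|x\|_2=1}|G|^{-1/2}\,\mathbb E_\ell\|U_\ell x\|_1,$$

where a subscript on $\mathbb E$ denotes a uniform average. We will bound the spread using the following consequence of Hölder's inequality:

$$\mathbb E|X|\ge(\mathbb E|X|^2)^{3/2}/(\mathbb E|X|^4)^{1/2}.\tag{3.1}$$

A filter on a subgroup $W\subset G$ extends to a filter on $G$ with the same impulse response. The extension acts on each coset of $W$ separately.

LEMMA 3.1. *A bank of $L$ filters on $\mathbb Z_{n'}$, with $n'\ge n$ and $\kappa\ge1/2$, yields a spreading pulse of duration $N=10Ln'$.*

*Proof.* By zero padding we may assume $n'=n$. Let $u_\ell$ be the impulse response of $U_\ell$, extended periodically. Define the window

$$W=n^{-1}1_{[0,n)}*1_{[0,3n)}.$$

It is supported in $[0,4n-2]$ and equals $1$ on $[n-1,3n-1]$. Hence $(Wu_\ell)*x$ is supported in $[0,5n)$ and coincides with $U_\ell x$ on $[2n,3n)$.

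Let $D(\theta)=\sum_{t=0}^{n-1}e(-t\theta)$. Then $|\widehat W|\le3|D|^2/n$ and $\sum_{\omega=0}^{n-1}|D(\theta-\omega/n)|^2=n^2$. Therefore

$$|\widehat{Wu_\ell}(\theta)|\le\frac1n\sum_\omega|\widehat W(\theta-\omega/n)|\le3,$$

and $\|(Wu_\ell)*x\|_2\le3\|x\|_2$.

Form $h$ by placing the real and imaginary parts of the $Wu_\ell$ in $2L$ consecutive slots of length $5n$ and dividing by $3\sqrt L$. Outputs from different slots do not overlap. For real $x$ we get $\|Hx\|_2\le\|x\|_2$ and

$$\|Hx\|_1\ge\frac{1}{3\sqrt L}\sum_\ell\|U_\ell x\|_1\ge\frac{\sqrt{Ln}}6\|x\|_2\ge\frac{\sqrt N}{20}\|x\|_2.\qquad\square$$

### 3.2. Proof of Theorem 1.1

Put $r=\lceil5\log_2\log_2n\rceil$. Let $d$ be the largest multiple of $r$ not exceeding $\sqrt{\log_2n}$, and let $q$ be the least prime with $q\ge n^{1/d}$. Then

$$q\ge2^d,\qquad r\ge10\log_2d,\qquad\log q=O(\sqrt{\log n}),\qquad n\le q^d\le2^dn.$$

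The construction has three steps.

1. A cascade of chirps on nested subspaces spreads every signal on $\mathbb F_q^d$ up to a factor $n^{o(1)}$.
2. One more chirp, on a small subspace, removes that factor.
3. The bank is transferred from $\mathbb F_q^d$ to $\mathbb Z_{q^d}$.

**Step 1.** Call a bank on $G$ *$(K,\delta)$-flat* if every unit vector $x$ satisfies

$$\mathbb E_\ell\sum_{t\in G}\big(|U_\ell x(t)|^2-K/|G|\big)_+\le\delta.$$

For $1\le k\le b\le d$, identify $\mathbb F_q^b$ with the polynomials of degree less than $b$. Fix a generator $\gamma$ of $\mathbb F_q^\times$. For $y\in\mathbb F_q^\times$, define the surjective linear map

$$\mathrm{ev}_yf=\big(f(y),f(\gamma y),\dots,f(\gamma^{k-1}y)\big)\in\mathbb F_q^k.$$

The next lemma is the folded Reed–Solomon argument of [9, 10]. We include its proof.

LEMMA 3.2. *Let $1\le u<q$ be an integer, and let $\mathcal T\subset\mathbb F_q^\times\times\mathbb F_q^k$ have fewer than $u^{k+1}$ elements. At most $q^k$ polynomials $f\in\mathbb F_q^b$ satisfy $(y,\mathrm{ev}_yf)\in\mathcal T$ for more than $ukb$ values of $y$.*

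*Proof.* By counting coefficients, some nonzero polynomial $F(Y,Z_0,\dots,Z_{k-1})$ of degree less than $u$ in each variable vanishes on $\mathcal T$. For $f$ as in the statement, $F(Y,f(Y),\dots,f(\gamma^{k-1}Y))$ has degree at most $ukb$ and more roots than that, so it is zero.

If $\theta^{q-1}=\gamma$, then $\theta^{q^i}=\gamma^i\theta$. So $\theta$ has degree $q-1$ over $\mathbb F_q$, and $f(\gamma^i\theta)=f(\theta)^{q^i}$. Hence $f(\theta)$ is a root of

$$F(\theta,Z,Z^q,\dots,Z^{q^{k-1}}).$$

This polynomial in $Z$ has degree less than $q^k$. It is nonzero, because distinct monomials in the $Z_i$ give distinct powers of $Z$, and $\deg_YF<q-1$. Finally, $f(\theta)$ determines $f$ because $b\le q-1$. □

LEMMA 3.3. *Let $4\le b\le d$ and $k=\lfloor b/2\rfloor-1$. From a $(K,\delta)$-flat bank of size $L$ on $\mathbb F_q^{b-k}$ one obtains a $\big((2d^4)^{k+1}K,\ \delta+2/d^2\big)$-flat bank of size at most $q^2L$ on $\mathbb F_q^b$.*

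*Proof.* For $s\in\mathbb F_q$, let $C_s$ be the chirp filter on $\mathbb F_q^b$ with frequency response $e(s\,\omega\cdot\omega/q)$. By the Gauss sum formula, all entries of $C_sC_{s'}^*$ have magnitude $q^{-b/2}$ when $s\ne s'$.

Consider any sets $I_s\subset\mathbb F_q^b$ with $|I_s|\le q^k$. Take the rows of $C_s$ indexed by $I_s$, for all $s$. Their Gram matrix has absolute row sums at most $1+q\cdot q^kq^{-b/2}\le2$. So every unit vector $x$ satisfies

$$\sum_s\sum_{f\in I_s}|C_sx(f)|^2\le2.$$

Place a copy $\{U_\ell^y\}$ of the given bank on $\ker\mathrm{ev}_y\cong\mathbb F_q^{b-k}$. The new bank consists of the filters $U_\ell^yC_s$, indexed by $(s,y,\ell)$.

Fix a unit vector $x$. Put $u=\lfloor q/d^4\rfloor$ and $K_1=(q/u)^{k+1}\le(2d^4)^{k+1}$. Let $p_{s,y}(z)$ be the energy of $C_sx$ on the coset $\mathrm{ev}_y^{-1}(z)$, and collect the heavy cosets in

$$\mathcal T_s=\{(y,z):p_{s,y}(z)>K_1q^{-k}\}.$$

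Since $\sum_{y,z}p_{s,y}(z)=q-1$, we have $|\mathcal T_s|<u^{k+1}$. Take for $I_s$ the exceptional set that Lemma 3.2 attaches to $\mathcal T_s$. The average energy on heavy cosets is

$$\mathbb E_s\sum_f|C_sx(f)|^2\,\mathbb P_y\big((y,\mathrm{ev}_yf)\in\mathcal T_s\big)\le\frac2q+\frac{ukb}{q-1}\le\frac2{d^2}.$$

The filter $U_\ell^y$ preserves the energy on each coset, so heavy cosets contribute at most $2/d^2$ to the flatness sum.

On any other coset the energy is $p\le K_1q^{-k}$, and the output is $\sqrt p\,U_\ell x'$ for a unit vector $x'$ that does not depend on $\ell$. There

$$\big(p|U_\ell x'(t)|^2-K_1Kq^{-b}\big)_+\le p\big(|U_\ell x'(t)|^2-Kq^{-(b-k)}\big)_+.$$

Summing over $t$ and averaging over $\ell$ gives at most $p\delta$. These cosets therefore contribute at most $\delta$ in total. □

Start at $b=d$ and repeatedly replace $b$ by $b-k=\lceil b/2\rceil+1$. This at least halves $b-3$, so we reach $b=3$ after $J\le\log_2d+1$ steps. On $\mathbb F_q^3$ the identity filter alone is $(q^3,0)$-flat. The exponents $k+1$ sum to at most $2d$. We obtain a $(K,2/d)$-flat bank $\{U_\ell\}$ on $G=\mathbb F_q^d$, of size at most $q^{2J}$, with

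$$K\le q^3(2d^4)^{2d}\le q^{5+8\log_2d}.$$

**Step 2.** Put $Q=q^r$, so that $dK/Q=o(1)$. Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$. For $s\in\mathbb F_Q$, let $V_s$ be the filter on $\mathbb F_Q$ with frequency response $\chi(s\omega^2)$. These filters satisfy the known bound [13]

$$\mathbb E_s\|V_sv\|_4^4\le2\|v\|_2^4/Q.\tag{3.2}$$

To see this, expand the fourth power in Fourier coefficients. Summing over time and averaging over $s$ leaves the quadruples with $\omega_1+\omega_2=\omega_3+\omega_4$ and $\omega_1^2+\omega_2^2=\omega_3^2+\omega_4^2$. Since $q$ is odd, these satisfy $\{\omega_1,\omega_2\}=\{\omega_3,\omega_4\}$.

Identify $G$ with $\mathbb F_Q^{d/r}$. For $y\in\mathbb F_Q$, let $V_s^y$ be the copy of $V_s$ on the line $W_y=\mathbb F_Q\cdot(1,y,\dots,y^{d/r-1})$.

LEMMA 3.4. *The bank $\{V_s^yU_\ell\}$ has spread at least $2^{-1/2}-o(1)$.*

*Proof.* Fix a unit vector $x$. Write $U_\ell x=z_\ell+z'_\ell$, where $z_\ell$ is obtained by clipping magnitudes at $\sqrt{K/|G|}$. Flatness gives $\mathbb E_\ell\|z'_\ell\|_2^2\le2/d$.

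Let $\mu=|z_\ell|^2$ and $\hat\mu(\xi)=\sum_t\mu(t)\chi(-\xi\cdot t)$. Then $\hat\mu(0)\le1$ and $\sum_\xi|\hat\mu(\xi)|^2=|G|\sum_t\mu(t)^2\le K$. Apply (3.2) on each coset of $W_y$, and then Parseval's identity on $G/W_y$:

$$|G|\,\mathbb E_s\|V_s^yz_\ell\|_4^4\le\frac{2|G|}{Q}\sum_{\text{cosets }B}\mu(B)^2=2\sum_{\xi\perp W_y}|\hat\mu(\xi)|^2.$$

A nonzero $\xi$ is orthogonal to $W_y$ only when $y$ is a root of a fixed nonzero polynomial of degree less than $d$. So the average of the right side over $y$ is at most $2(1+dK/Q)=2+o(1)$.

With $(\ell,y,s,t)$ uniform, the variable $X=|G|^{1/2}V_s^yz_\ell(t)$ therefore has $\mathbb E|X|^2=1-o(1)$ and $\mathbb E|X|^4\le2+o(1)$. By (3.1), $\mathbb E|X|\ge2^{-1/2}-o(1)$. Restoring $z'_\ell$ changes this by at most $\sqrt{2/d}$. □

**Step 3.** So far we have filters on a $d$-dimensional array. The next lemma makes them one-dimensional.

LEMMA 3.5. *A bank of size $L$ and spread $\kappa$ on $\mathbb F_q^d$ yields a bank of size $d^{2d}L$ and spread at least $\kappa-2\pi/d$ on $\mathbb Z_{q^d}$.*

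*Proof.* Let $\sigma_\ell$ be the given frequency responses. For $0\le\omega<q^d$, let $\vec\omega=(\omega_0,\dots,\omega_{d-1})$ be its digits in base $q$. Given a unit vector $(a_\omega)$, put

$$F_\ell(\theta)=\sum_\omega a_\omega\sigma_\ell(\vec\omega)e(\vec\omega\cdot\theta),\qquad\theta\in(\mathbb R/\mathbb Z)^d.$$

The average of $|F_\ell|$ over $\ell$ and any translate of the grid $(q^{-1}\mathbb Z/\mathbb Z)^d$ is at least $\kappa$, because a translation only changes the phases of $a$. Hence $\mathbb E_{\ell,\theta}|F_\ell(\theta)|\ge\kappa$ for uniform $\theta$.

Take $t$ uniform in $\mathbb Z_{q^d}$ and $\beta$ uniform in $[0,1/q)^d$, and set $\theta_i=\beta_i+q^it/q^d$. We claim that $\theta$ is uniform on the torus. If $t_j$ are the digits of $t$, then modulo $1$,

$$\theta_{d-1-j}=(\beta_{d-1-j}+t_j/q)+(\text{a function of }t_0,\dots,t_{j-1}).$$

The first term is uniform on $[0,1)$. It is independent of the second term and of $\theta_{d-j},\dots,\theta_{d-1}$, which proves the claim.

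Since $e(\vec\omega\cdot\theta)=e(\vec\omega\cdot\beta)e(\omega t/q^d)$, it follows that

$$\mathbb E_{\ell,\beta,t}\Big|\sum_\omega a_\omega\,\sigma_\ell(\vec\omega)e(\vec\omega\cdot\beta)\,e(\omega t/q^d)\Big|\ge\kappa.$$

Round each $\beta_i$ down to a multiple of $1/(d^2q)$. Every factor $e(\vec\omega\cdot\beta)$ changes by at most $2\pi/d$. By Parseval's identity in $t$, so does the average. The responses $\sigma_\ell(\vec\omega)e(\vec\omega\cdot\beta)$, for the $d^{2d}$ rounded values of $\beta$, form the required bank. □

The final bank has spread $2^{-1/2}-o(1)\ge1/2$ and size at most

$$q^{2J}Q^2d^{2d}=\exp\big(O(\sqrt{\log n}\,\log\log n)\big).$$

Lemma 3.1 gives a pulse of the stated duration. The prime $q$, the generator $\gamma$ and the field $\mathbb F_Q$ can be found by exhaustive search in $n^{o(1)}$ steps. Each of the $n^{o(1)}$ filters is then computed with $O(J)$ fast Fourier transforms of size $q^d$. This proves Theorem 1.1. □

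### 3.3. Proof of Theorem 1.2

For a unit vector $x$, put $y=Hx$ and $X_k=\sqrt m\,|(\Phi x)_k|$. For either sampler, $m^{-1}\sum_k\mathbb EX_k^2=\|y\|_2^2\le1$.

For sampling at random locations, $\mathbb EX_k=\|y\|_1/\sqrt N$. For the demodulator, (A.1) and $|B_k|\le2N/m$ give

$$\mathbb EX_k\ge\sqrt{m/2}\,\|y_{B_k}\|_2\ge\frac{m}{2\sqrt N}\|y_{B_k}\|_1.$$

In both cases (1.1) yields $m^{-1}\sum_k\mathbb EX_k\ge1/40$.

Let $F(x)=m^{-1}\sum_k\min(X_k,20)$, so that $F(x)\le\|\Phi x\|_2$. Since $\min(X,20)\ge X-X^2/80$, we have $\mathbb EF(x)\ge1/80$. The rows of $\Phi$ are independent. By (A.2), the deviation $Z=\sup_{x\in T}(\mathbb EF(x)-F(x))$ satisfies

$$\mathbb EZ\le\frac2{\sqrt m}\,\mathbb E\sup_{x\in T}\sum_k\epsilon_k'(\Phi x)_k,$$

where the $\epsilon'_k$ are new random signs.

In case (a), the process on the right has the same law as $\langle\epsilon,Hx\rangle$, so (A.3) gives $\mathbb EZ\le\sqrt{2\pi/m}\,w(T)$. In case (b), first suppose that $T$ lies in one subspace, with orthonormal basis $v_1,\dots,v_S$. Then

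$$\mathbb EZ\le\frac2{\sqrt m}\Big(\sum_j\mathbb E\|\Phi v_j\|_2^2\Big)^{1/2}\le2\sqrt{S/m}.$$

Thus $\mathbb EZ\le1/320$ in both cases when $C$ is large. Changing one row changes $Z$ by at most $20/m$, so (A.4) gives $Z\le1/160$ with probability at least $1-e^{-cm}$. This proves (a). A union bound over the $M$ subspaces proves (b). □

### 3.4. Proof of Theorem 1.3 and Corollary 2.1

A short pulse must respond in nearly the same way at many different frequencies. Among these frequencies we will find an arithmetic pattern whose superposition is concentrated in time.

Let $\tau$ be the cyclic shift on $\mathbb C^N$. Put $\rho=2\sqrt2/\pi<1$, which is the mean of $|1+z|/\sqrt2$ over the unit circle.

PROPOSITION 3.6. *Let $W\subset\mathbb C^N$ be a subspace of dimension $D=N/L$ with $\dim(W\cap\tau W)\ge D-2$. Let $d\ge1$ be an integer with $C_116^dL\le\log N$, where $C_1$ is a large absolute constant. Then there are a set $\mathcal B\subset\mathbb Z_N$ and at least $N^{4/5}/2$ mutually orthogonal vectors $v_j$ such that:*

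*(i) $0.99\le\|v_j\|_2\le1$, and $\|v_j-u_j\|_2\le\rho^d/50$ for some $u_j\in W$;*

*(ii) $\|v_j\|_1\le\rho^d\sqrt N$ and $\sum_{t\notin\mathcal B}|v_j(t)|^2\le2\rho^d$;*

*(iii) at most $4\rho^dN$ points lie within distance $N^{4/5}$ of $\mathcal B$.*

*Proof.* Put $\delta=2^{-d}/100$ and $A=\lceil8L/\delta^2\rceil$. Distances in $\mathbb Z_N$ are cyclic.

*Many frequencies look alike.* Let $\Pi$ be the orthogonal projection onto $W$. By induction, $\dim(W\cap\tau^aW)\ge D-2a$ for $a\ge0$. Hence

$$\|\Pi-\tau^a\Pi\tau^{-a}\|_F^2=2D-2\operatorname{tr}(\Pi\tau^a\Pi\tau^{-a})\le4a.$$

In the Fourier basis $e_\omega(t)=N^{-1/2}e(\omega t/N)$, this reads

$$\sum_{\omega,\omega'}|\Pi_{\omega'\omega}|^2\,|1-e(a(\omega-\omega')/N)|^2\le4a.$$

Average over $0\le a<\lceil N/A\rceil$. When $|\omega-\omega'|>A$, the average of $e(a(\omega-\omega')/N)$ has magnitude at most $1/2$. Therefore

$$\sum_{|\omega-\omega'|>A}|\Pi_{\omega'\omega}|^2\le2N/A\le\delta^2D/4.$$

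Call $\omega$ *good* if $\Pi e_\omega\neq0$ and the unit vector $f_\omega=\Pi e_\omega/\|\Pi e_\omega\|_2$ has energy at most $\delta^2$ at frequencies farther than $A$ from $\omega$. The other frequencies contribute at most $D/4$ to $\sum_\omega\|\Pi e_\omega\|_2^2=D$. Each term is at most $1$, so at least $3D/4$ frequencies are good.

Classify the good $\omega$ by the $2A+1$ Fourier coefficients of $f_\omega$ nearest to $\omega$, using a $\delta$-net of the unit ball of $\mathbb C^{2A+1}$. This gives a set $\Lambda\subset\mathbb Z_N$ of density at least $\alpha=(\delta/3)^{4A+2}/(2L)$, and a vector $p$ with spectrum in $[-A,A]$ and $\|p\|_2\le1$, such that

$$\|f_\omega-e(\omega\,\cdot/N)\,p\|_2\le2\delta\qquad(\omega\in\Lambda).\tag{3.3}$$

In particular $\|p\|_2\ge0.99$. Note also that $\log(1/\alpha)\le C8^dL$.

*A cube in $\Lambda$.* Suppose that $\Lambda'$ has density $\alpha'$, and let $s$ be an integer. Apply Cauchy–Schwarz to the sum of the indicators of $\Lambda'-is$ for $0\le i<\lceil2/\alpha'\rceil$. It shows that $\Lambda'\cap(\Lambda'-js)$ has density at least $\alpha'^2/2$ for some $1\le j\le2/\alpha'$.

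Start with $\Lambda_0=\Lambda$ and $s_0=2A+1$. At step $i$, apply this observation to $\Lambda_{i-1}$ and $s_{i-1}$, and set

$$a_i=js_{i-1},\qquad\Lambda_i=\Lambda_{i-1}\cap(\Lambda_{i-1}-a_i),\qquad s_i=s_{i-1}+a_i.$$

Then $\Lambda_i$ has density at least $2(\alpha/2)^{2^i}$, and $s_d\le(2A+1)2^d(2/\alpha)^{2^d}$. Our assumption on $d$ gives $|\Lambda_d|\ge N^{9/10}$ and $s_d\le N^{1/10}$.

Greedily choose at least $N^{4/5}/2$ points $\omega_j\in\Lambda_d$ at mutual distance at least $s_d$. By construction, $\omega_j+\sum_{i\in I}a_i\in\Lambda$ for every $I\subset\{1,\dots,d\}$.

*Superposition.* For complex numbers $z_i$ of unit magnitude, define

$$R(t)=\prod_{i=1}^d\frac{1+z_ie(a_it/N)}{\sqrt2},\qquad v_j(t)=e(\omega_jt/N)R(t)p(t),$$

$$u_j=2^{-d/2}\sum_{I\subset\{1,\dots,d\}}\Big(\prod_{i\in I}z_i\Big)f_{\omega_j+\sum_{i\in I}a_i}\in W.$$

By (3.3), $\|u_j-v_j\|_2\le2^{d/2}\cdot2\delta\le\rho^d/50$. Since $a_i\ge2A+1+a_1+\dots+a_{i-1}$, the intervals $\omega_j+\sum_{i\in I}a_i+[-A,A]$ are pairwise disjoint as $(j,I)$ varies. So the $v_j$ are orthogonal and have norm $\|p\|_2$. This proves (i).

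If the $z_i$ are independent and uniform, then $\mathbb E|R(t)|=\rho^d$ for each $t$. We may therefore fix them so that

$$\sum_t|R(t)|\big(|p(t)|^2+1/N\big)\le2\rho^d.\tag{3.4}$$

Let $\mathcal B=\{t:|R(t)|>1\}$. Both parts of (ii) follow from (3.4), using $2|p|/\sqrt N\le|p|^2+1/N$ for the first and $|R|^2\le|R|$ off $\mathcal B$ for the second.

Finally, $|R(t)-R(t')|\le2^{d/2}\cdot2\pi s_d|t-t'|/N\le1/2$ when $|t-t'|\le N^{4/5}$. So $|R|\ge1/2$ at every point counted in (iii), and (3.4) bounds their number by $4\rho^dN$. □

In what follows, take the largest admissible $d$, so that $\rho^d\le C(L/\log N)^c$. If no $d\ge1$ is admissible, the claims below are trivial for large $C$.

Suppose that $W$ is the complexification of a real subspace. By (i) and (ii), $\|u_1\|_2\ge0.97$ and $\|u_1\|_1\le1.02\rho^d\sqrt N$. So the real or imaginary part of $u_1$ is a nonzero real vector $y\in W$ with

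$$\|y\|_1\le2\rho^d\sqrt N\,\|y\|_2.\tag{3.5}$$

*Proof of Theorem 1.3.* Take $W=H\mathbb C^n$, which has dimension $n$. If the last entry of $x$ vanishes, then $\tau Hx\in W$. So Proposition 3.6 applies, and (3.5) proves (a).

For (b), call a measurement *heavy* if it involves a time in $\mathcal B$. Demodulator blocks have length at most $2N/m\le N^{4/5}$, so by (iii) at most $8\rho^dm$ of them are heavy. For sampling at random locations, the expected number of heavy measurements is at most $4\rho^dm$.

Let $P'$ consist of the other rows of $P$. For either sampler, (i) and (ii) give

$$\mathbb E\|P'u_j\|_2^2\le\sum_{t\notin\mathcal B}|u_j(t)|^2\le3\rho^d.$$

Put $J=2\lceil80\rho^dm\rceil\le N^{4/5}/2$. By Markov's inequality, with probability at least $0.9$ there are at most $J/2$ heavy measurements and $\sum_{j\le J}\|P'u_j\|_2^2\le60\rho^dJ$. Assume that this event occurs.

For $\zeta\in\mathbb C^J$, write $u_\zeta=\sum_j\zeta_ju_j$ and $v_\zeta=\sum_j\zeta_jv_j$. The vectors $\zeta$ for which all heavy measurements of $u_\zeta$ vanish form a subspace of dimension at least $J/2$. On its unit sphere, the average of $\|Pu_\zeta\|_2^2$ is at most $120\rho^d$, and the average of $\|u_\zeta-v_\zeta\|_2^2$ is at most $2/2500$.

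Choose $\zeta$ for which both quantities are at most three times these bounds. Since $\|v_\zeta\|_2\ge0.99$, we get

$$\|Pu_\zeta\|_2\le19\rho^{d/2},\qquad\|u_\zeta\|_2\ge0.9.$$

Because $P$ is real, the real or imaginary part $y$ of $u_\zeta$ is nonzero and satisfies $\|Py\|_2\le32\rho^{d/2}\|y\|_2$.

Define $V$ by letting $HV$ be the real span of the real and imaginary parts of $u_1,\dots,u_J$. This subspace does not depend on $P$, and $y\in HV$. Its dimension is at most $2J\le C\rho^dm$, since $\rho^dm\ge m/\log N\ge1$. □

*Proof of Corollary 2.1.* Keep the first $N=2m$ columns of $\Phi$, and let $W$ be their complex kernel, so that $L\le2$. Suppose that $x\in W$, that its last entry vanishes, and that the first entry of $\Phi\tau x$ vanishes. Then the Toeplitz structure gives $\tau x\in W$. So Proposition 3.6 applies.

By (3.5), $\Phi$ has a real null vector $y\ne0$ with $\|y\|_1\le C(\log m)^{-c}\sqrt m\,\|y\|_2$. The decoder must satisfy $\Delta(0)=0$, so also $\|y\|_2\le C_0S^{-1/2}\|y\|_1$. Combining the two inequalities proves the claim. □

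### 3.5. Proof of Theorem 1.4

By Lemma 3.1, it suffices to show that $L=\lceil C\log n\rceil$ filters on $\mathbb Z_n$ with independent uniform phases have $\mathbb E\kappa\ge1/2$. The worst signal depends on the phases. We will show that a small change in the phases turns its filtered output into a martingale.

Let $g_\omega\in\mathbb R^L$, $\omega\in\mathbb Z_n$, be independent standard Gaussian vectors. Take $\sigma_\ell(\omega)=\phi(g_{\omega,\ell})$, where $\phi(s)=e(F(s))$ and $F$ is the normal distribution function. The map $\phi$ is $\sqrt{2\pi}$-Lipschitz. Put

$$Y_a(\ell,t)=\sum_\omega a_\omega\sigma_\ell(\omega)e(\omega t/n).$$

Consider the finitely many vectors $a$ that have real and imaginary parts in $n^{-2}\mathbb Z$ and satisfy $1-2/n\le\|a\|_2\le1$. Let $a=a(g)$ minimize $\mathbb E_{\ell,t}|Y_a|$ among them. Rounding a unit vector toward zero and using Parseval's identity gives $\kappa\ge\mathbb E_{\ell,t}|Y_a|-2/n$.

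Order the frequencies as $\omega_1,\dots,\omega_n$ so that $\lambda_k=|a_{\omega_k}|^2$ is nonincreasing. Put $Z_k=(\omega_k,a_{\omega_k})$ and $G_k=g_{\omega_k}$, and reveal $Z_1,G_1,Z_2,G_2,\dots$ in this order. Each $Z_k$ takes at most $M=n(2n^2+1)^2$ values.

Let $p_k$ be the density of $(Z_1,G_1,\dots,Z_k,G_k)$ with respect to the product of counting measures and standard Gaussian measures. Then $p_k\le1$. Indeed, fixing the values of $Z_1,\dots,Z_k$ fixes $k$ distinct frequencies. The probability that these values occur and that $(G_1,\dots,G_k)$ lies in a given set is thus at most the Gaussian measure of that set.

Factor $p_k=\prod_{i\le k}\pi_ir_i$. Here $\pi_i$ is the conditional probability of $Z_i$ and $r_i$ is the conditional density of $G_i$, each given everything revealed before it. With $\lambda_{n+1}=0$, summation by parts gives

$$\sum_k\lambda_k\log(\pi_kr_k)=\sum_k(\lambda_k-\lambda_{k+1})\log p_k\le0.$$

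Also $\log(1/\pi_k)\le\log(nM)+1/(nM\pi_k)$ and $\mathbb E(1/\pi_k)\le M$. Since $\sum_k\lambda_k\le1$, we obtain

$$\mathbb E\sum_k\lambda_k\log r_k\le\mathbb E\sum_k\lambda_k\log(1/\pi_k)\le\log(enM).$$

Apply (A.5) to the conditional law of $G_k$ given everything up to $Z_k$. We get a vector $G_k'$, determined by the variables up to $G_k$, which is conditionally standard Gaussian. Since $\lambda_k$ is a function of $Z_k$,

$$\mathbb E\sum_k\lambda_k\|G_k-G_k'\|_2^2\le2\log(enM).$$

Define $Y'(\ell,t)=\sum_ka_{\omega_k}\phi(G'_{k,\ell})e(\omega_kt/n)$. By Parseval's identity,

$$\mathbb E\,\mathbb E_{\ell,t}|Y_a-Y'|^2\le4\pi\log(enM)/L.\tag{3.6}$$

For fixed $(\ell,t)$, the partial sums $M_k$ of $Y'(\ell,t)$ form a martingale. Given everything up to $Z_k$, its $k$th increment is uniform on the circle of radius $\sqrt{\lambda_k}$. So $\mathbb E|Y'|^2=\mathbb E\|a\|_2^2\ge(1-2/n)^2$.

Put $\nu_k=1-\sum_{i\le k}\lambda_i\ge0$. Direct expansion shows that the $k$th increment of

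$$|M_k|^4+4\nu_k|M_k|^2+2\nu_k^2$$

has conditional mean $-\lambda_k^2$. This quantity starts at $2$, so $\mathbb E|Y'|^4\le2$. Now (3.1) and (3.6) give

$$\mathbb E\kappa\ge\frac{(1-2/n)^3}{\sqrt2}-\sqrt{\frac{4\pi\log(enM)}L}-\frac2n,$$

which exceeds $1/2$ when $C$ is large. □

## Appendix A. Concentration inequalities

Let $\epsilon_k$ be independent random signs. Khintchine's inequality with its best constant [21] states that for real $v$,

$$\mathbb E\Big|\sum_k\epsilon_kv_k\Big|\ge\|v\|_2/\sqrt2.\tag{A.1}$$

The next three facts can be found in [1]. Let $\xi_1(x),\dots,\xi_m(x)$ be independent bounded processes and let $\varphi$ be $1$-Lipschitz. Symmetrization and contraction give

$$\mathbb E\sup_x\sum_k\big(\mathbb E\varphi(\xi_k(x))-\varphi(\xi_k(x))\big)\le2\,\mathbb E\sup_x\sum_k\epsilon_k\xi_k(x).\tag{A.2}$$

If $\|H\|\le1$, comparison of signs with Gaussians and the Sudakov–Fernique inequality give

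$$\mathbb E\sup_{x\in T}\langle\epsilon,Hx\rangle\le\sqrt{\pi/2}\;w(T).\tag{A.3}$$

If $Z$ is a function of $m$ independent variables, each of which can change it by at most $B$, then for $s>0$,

$$\mathbb P(Z>\mathbb EZ+s)\le\exp\big(-2s^2/(mB^2)\big).\tag{A.4}$$

Finally, let $G\in\mathbb R^L$ have density $r$ with respect to the standard Gaussian measure. Talagrand's transportation inequality [23] provides a standard Gaussian vector $G'$ with

$$\mathbb E\|G-G'\|_2^2\le2\,\mathbb E\log r(G).\tag{A.5}$$

One may take $G'$ to be the image of $G$ under the coordinate-by-coordinate monotone rearrangement. That map is built from conditional distribution functions, so it depends measurably on any parameters of $r$.
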